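# Directed Transmission Method, Sharp Conditions for Convergence under Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study when the Directed Transmission Method (DTM) of Wei and Yang solves an SPD linear system under constant, unequal delays. For level-one tearing, with no definiteness assumed of the subgraphs, we prove that some impedances give convergence for all delays if and only if the matrix stays positive definite under arbitrary phase shifts between twin vertices. This covers systems that have no non-negative definite splitting on the given subgraphs. For non-negative definite subgraphs, with any multilevel tearing and any impedances, we prove convergence for almost every delay vector, and we give a necessary and sufficient condition for convergence for every delay vector. The convergence results come with rates. An example with four unknowns shows that the original convergence theorem fails as stated.

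## 1. Introduction

A large system $Ax=b$ with a symmetric positive definite (SPD) matrix is often solved by tearing its graph into subgraphs and assigning them to different processors. Asynchronous iterations let these processors work without waiting for each other [3]. In DTM, due to Wei and Yang [1], the torn vertices are reconnected by artificial transmission lines whose delays are those of the communication links. With equal delays, DTM becomes their Virtual Transmission Method (VTM) [2].

Theorem 6.1 of [1] asserts that DTM converges for all impedances and delays, at any level of tearing, if one subgraph is SPD and the others are symmetric non-negative definite (SNND). The proof given there treats two SPD subgraphs and level-one tearing, and it provides no rate.

Related results have since been obtained in several fields. VTM is an algebraic form of Lions' Robin–Robin method [4]. Gander and Santugini [5] proved convergence of a synchronous finite element version with cross points. Pechstein [6] developed a general synchronous theory, which in the coercive case assumes non-negative local operators. Magoulès, Szyld and Venet [7] allow variable delays for model problems on strip decompositions. In control, the same lines appear as the scattering transformation [8]. Hatanaka et al. [9] combined it with differential equations at the nodes to minimize sums of convex functions under constant delays. These works rely on non-negative local energies or on a special geometry.

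For general delay-difference equations, the Hale–Silkowski criterion characterizes exponential stability for all delays by a spectral radius condition on a torus [10, 11]. It does not decide convergence when that radius equals one. For DTM with SNND subgraphs, the radius equals one whenever the lines at a cross point form a cycle.

Our results are the following.

1. For level-one tearing, we remove the definiteness hypothesis and find the exact range of DTM. It is decided by the sign of one number $\mu$, which does not depend on the impedances. If $\mu>0$, small impedances give exponential convergence for all delays. If $\mu\le0$, every choice of impedances fails for some delays. If $\mu<0$, every choice diverges for almost all delays.
2. For SNND subgraphs and arbitrary multilevel tearing, DTM converges for almost every delay vector. No SPD subgraph is needed. We also determine exactly when it converges for every delay vector. The hypothesis of [1] does not suffice for this.
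3. For SPD subgraphs, the error is $O(t^{-1/2}\log t)$ for every tearing and every delay vector. The exponent $1/2$ is best possible.

Throughout, as in [1], delays and initial guesses are constant in time.

Some of our ideas have precedents. Testing definiteness on modified copies of a graph resembles the use of graph covers by Ruozzi and Tatikonda [12]. Diophantine conditions are known to govern networks of vibrating strings [13]. Undamped currents at cross points were observed in [5].

Sections 2 and 3 describe the splitting and the algorithm. Section 4 introduces resonant potentials, and Section 5 states the convergence theorems. Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Electric Vertex Splitting (EVS)

Let $A$ be real and SPD. EVS distributes the vertices of its graph over $N$ subgraphs, with at most one copy of a vertex in each subgraph. Subgraph $j$ receives a real symmetric matrix $A_j$ and a source $b_j$, and these add up to $A$ and $b$.

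A vertex with only one copy is an inner vertex. The inner block of $A_j$ is a principal submatrix of $A$, so it is SPD and can be eliminated. This preserves the SPD and SNND properties, and the inner potentials are affine functions of the remaining ones. We therefore assume that every vertex has at least two copies. All constants below refer to this reduced system, of order $n$.

Put $\hat A=\operatorname{diag}(A_1,\dots,A_N)$, and let $\hat b$ stack the $b_j$. Let $R$ be the 0–1 matrix that gives each copy the value of its original vertex. Then

(2.1) $$R^T\hat AR=A,\qquad R^T\hat b=b.$$

The copies are joined by Directed Transmission Line Pairs (DTLPs). The **wiring** is the graph with the copies as vertices and the DTLPs as edges. We require only that its connected components be the sets of copies of the original vertices. In **level-one** tearing, each vertex has two copies, called twins, joined by one DTLP.

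We call the ends of the DTLPs **ports**, and denote their number by $m$. Port $p$ is attached to the copy $c(p)$, and $\bar p$ is the opposite end of its DTLP. Define $B$ and $\Pi$ by $(Bu)_p=u_{c(p)}$ and $(\Pi w)_p=w_{\bar p}$.

## 3. DTM

Choose impedances $z_p=z_{\bar p}>0$, and put $Z=\operatorname{diag}(z_p)$. Let $\tau_p>0$ be the delay of the line entering port $p$. The potentials $u(t)$ and inflow currents $\omega(t)$ satisfy, for $t\ge0$,

(3.1) $$\hat Au(t)=\hat b+B^T\omega(t),$$

(3.2) $$u_{c(p)}(t)+z_p\omega_p(t)=u_{c(\bar p)}(t-\tau_p)-z_p\omega_{\bar p}(t-\tau_p).$$

For $t<0$, $u$ and $\omega$ equal an arbitrary constant **initial guess**. The **zero guess** is $u=0$, $\omega=0$.

The local systems are uniquely solvable if

(3.3) $$K=\hat A+B^TZ^{-1}B$$

is nonsingular, and we then call $Z$ **admissible**. When the subgraphs are SNND, every $Z$ is admissible.

The error is $e(t)=u(t)-RA^{-1}b$. We say that **DTM converges** if $e(t)\to0$ for every initial guess. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb T^m$ for the unit torus in $\mathbb C^m$. Unless stated otherwise, constants may depend on everything except $t$.

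## 4. Resonant potentials

A complex vector $u$ on the copies is **resonant** if there is $\omega\in\mathbb C^m$ with

(4.1) $$B^T\omega=0,\qquad |u_{c(p)}+z_p\omega_p|=|u_{c(\bar p)}-z_p\omega_{\bar p}|\quad\text{for all }p.$$

These are the amplitudes of the oscillations that the wiring can sustain, for suitable delays, without drawing current from the subgraphs. They form a cone $\mathcal K$, which depends only on the wiring and on the ratios of the impedances.

For level-one tearing we identify ports with copies, so that $B=I$ and

$$\mathcal K=\{u:\ |u_p|=|u_{\bar p}|\text{ for all }p\}.$$

For $\theta\in\mathbb T^m$, put $\Theta=\operatorname{diag}(\theta)$ and $A(\theta)=R^T\Theta^*\hat A\Theta R$. This is the matrix assembled with phase shifts between the twins. The elements of $\mathcal K$ are the vectors $\Theta Rx$, so

(4.2) $$\mu:=\min_{u\in\mathcal K,\ |u|=1}u^*\hat Au=\tfrac12\min_{\theta\in\mathbb T^m}\lambda_{\min}(A(\theta)).$$

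This number does not depend on $Z$, or on how the vertex weights are shared between twins. We also use the scaled quantities

(4.3) $$M=Z^{1/2}\hat AZ^{1/2},\qquad L_Z=\|M\|,\qquad \mu_Z=\min_{v\in\mathcal K,\ |v|=1}v^*Mv.$$

The numbers $\mu_Z$ and $\mu$ have the same sign.

**Example 4.1:** Suppose that the tearing is level-one and that all off-diagonal entries of $\hat A$ are non-positive. Replacing the entries of $u\in\mathcal K$ by their moduli does not increase $u^*\hat Au$, and it produces a vector in the range of $R$. Hence $\mu=\lambda_{\min}(A)/2>0$, even if some subgraphs are singular or indefinite.

## 5. Convergence theory

**Theorem 5.1** (Arbitrary subgraphs): Let an SPD system be split by level-one tearing. Admissible impedances for which DTM converges for every delay vector exist if and only if $\mu>0$. More precisely:

(a) Let $\mu>0$. Assume either that all subgraphs are SNND, or that $L_Z^2\le\mu_Z/4$. Then $Z$ is admissible and, for every $\tau$,

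(5.1) $$|e(t)|\le C(1+\rho)^{-t/\tau_{\max}},\qquad \rho=\frac{\mu_Z}{6(1+L_Z)^2},$$

with $C$ independent of $\tau$. The condition $L_Z^2\le\mu_Z/4$ holds for every sufficiently small multiple of any given $Z$.

(b) Let $\mu\le0$. For every admissible $Z$, there is a dense set of delay vectors at which $e(t)\not\to0$ for almost every initial guess.

(c) Let $\mu<0$. For every admissible $Z$ and all rationally independent delays, $\limsup_{t\to\infty}t^{-1}\log|e(t)|>0$ for almost every initial guess.

**Theorem 5.2** (Arbitrary wiring): Let an SPD system be split into SNND subgraphs, with any wiring and any positive impedances.

(a) There is $\delta>0$ such that, for Lebesgue almost every $\tau$, $e(t)=O(t^{-\delta})$ for every initial guess.

(b) DTM converges for every $\tau$ if and only if

(5.2) $$\mathcal K\cap\ker\hat A=\{0\}.$$

If (5.2) holds, then $e(t)=O(t^{-\delta})$ for every $\tau$, with $\delta>0$ independent of $\tau$. Otherwise DTM fails to converge on a dense set of delay vectors.

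(c) Assume (5.2). If the wiring is a forest, convergence is exponential for every $\tau$. If it contains a cycle and the delays are rationally independent, then for almost every initial guess convergence is not exponential.

(d) If all subgraphs are SPD, then $e(t)=O(t^{-1/2}\log t)$ for every $\tau$. For the zero guess, $e(t)=O(t^{-1}\log t)$.

Indefinite subgraphs can also be used in multilevel tearing.

**Theorem 5.3** (Forests): Let an SPD system be split with a forest as its wiring. Fix $Z$, and suppose that $u^*\hat Au>0$ for all nonzero $u\in\mathcal K$. For all sufficiently small $\varepsilon>0$, the impedances $\varepsilon Z$ are admissible and DTM converges exponentially for every $\tau$.

## 6. Examples

**Example 6.1** (One SPD subgraph is not enough): Take four subgraphs with the quadratic forms

$$x_1^2,\qquad (x_1+x_2-x_3)^2,\qquad (x_3-x_4)^2,\qquad (x_2+x_4)^2.$$

Their sum is positive definite and the tearing is level-one. The first subgraph is SPD and the others are SNND, so the hypothesis of [1, Theorem 6.1] holds.

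Let $u^0$ have the blocks $(0)$, $(0,1,1)$, $(-1,-1)$, $(-1,1)$, with the variables of each block in increasing order. Then $\hat Au^0=0$ and $\Pi u^0=-u^0$. Take any impedances, unit delays and the zero guess. Put $\beta=(u^0)^T\hat b$ and $v(t)=(u^0)^TZ^{-1}u(t)$.

By (3.1), $(u^0)^T\omega(t)=-\beta$ for $t\ge0$. Then (3.2) gives $v(t)=\beta$ on $[0,1)$, and $v(t)=-v(t-1)$ afterwards. So the potentials oscillate forever when $\beta\ne0$. Nevertheless, by Theorem 5.2(a), DTM converges on this system for almost all delays.

**Example 6.2** (Convergence without an SNND splitting): Let $V$ be the $6\times3$ matrix, with rows of unit length, given by

$$V\xi=\Big(\xi_1,\ \xi_2,\ \xi_3,\ \tfrac{\xi_1+\xi_2}{\sqrt2},\ \tfrac{\xi_1+\xi_3}{\sqrt2},\ \tfrac{\xi_2+\xi_3}{\sqrt2}\Big)^T.$$

On the unknowns $x,y\in\mathbb R^6$, take eight subgraphs with the forms

$$k\operatorname{dist}(x,\operatorname{ran}V)^2-|x|^2,\qquad k(x_i-y_i)^2\ \ (1\le i\le6),\qquad k\sum_{i=1}^5(y_i-y_{i+1})^2.$$

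The tearing is level-one. Suppose that all terms multiplied by $k$ vanish at a nonzero $u\in\mathcal K$. Then all entries of $u$ have the same modulus, and the first block is $V\xi$ with $\xi\in\mathbb C^3$. This forces $\operatorname{Re}(\xi_i\bar\xi_j)=0$ for $i\ne j$. But the plane does not contain three mutually orthogonal nonzero vectors.

By compactness, $\mu>0$ for large $k$. In particular $A$ is SPD, and Theorem 5.1(a) applies.

No splitting of $A$ on these eight vertex sets is SNND. Indeed, two subgraphs share at most one vertex, so a different splitting can only move vertex weights between twins. Let $X$ be block diagonal, with first block $VV^T$ and with all-ones matrices as its other blocks. It is SNND and has unit diagonal. Hence $\operatorname{tr}(\hat AX)=-6$ for every splitting, and $\hat A$ is never SNND.

This construction uses an extreme correlation matrix of rank three [15]. It is an instance of the gap between a structured singular value and its scaling bound [14].

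**Example 6.3** (The rate (5.1) is sharp): Take two vertices and two subgraphs,

$$A_1=\begin{pmatrix}\alpha^2&\alpha\beta\\ \alpha\beta&\beta^2\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad 0<\alpha\le\tfrac12,\quad \beta=\sqrt{1-\alpha^2}.$$

Then $\|\hat A\|=1$ and $\mu=(1-\beta)/2$, so $\alpha^2/4\le\mu\le\alpha^2/2$. Let $Z=zI$ and $h=2z/(1+z)$. The characteristic polynomial $Q$, defined in (A.3), is

$$Q=(1-X)\big(1-(1-h)^2Y\big)+h\alpha^2\big(X-(1-h)Y\big),$$

where $X$ and $Y$ are the products $\zeta_p\zeta_{\bar p}$ on the two DTLPs.

Give both lines of the first DTLP the delay 2, and both lines of the second the delay 1. At $s=-\sigma+i\pi/2$ and $\zeta=e^{-s\tau}$, we have $X=r^2$ and $Y=-r$, with $r=e^{2\sigma}$. Put $d=h(2-h)\alpha^2\le96\rho$. Then $Q=d>0$ at $r=1$, while $Q/r\le d-(r-1)/2$ for $r\ge1$. So $Q$ has a zero with $1<r\le1+192\rho$.

By Lemma A.4, for every $z$, (5.1) fails if $\rho$ is replaced by any number larger than $192\rho$. Since $\rho\le\mu/24$, DTM needs time at least of order $\mu^{-1}$ per digit with any common impedance.

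With unit delays and $z=1/\alpha$, however, $Q=\big(1-\frac{1-\alpha}{1+\alpha}X\big)^2$. Thus VTM needs only time of order $\mu^{-1/2}$. For a common impedance, the speed gap noted in [1, Section 8] can therefore be quadratic.

**Example 6.4** (The exponent $1/2$ is sharp): Split one vertex into four copies wired in a ring, with $\hat A=I$ and $Z=I$. Give the clockwise lines the delay $\lambda=\sum_{j\ge1}2^{-j!}$, and the other lines the delay $1-\lambda$.

In the notation of the Appendix, vectors that alternate in sign around the ring form an invariant subspace. On it,

$$T=-\tfrac13\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad U=\tfrac13(1,\ 1).$$

For $g=(1,0)^T$, the generating function of the error at one copy is

$$F=\frac{(1-\zeta_1)(1+\zeta_2)}{3+2\zeta_1+2\zeta_2+\zeta_1\zeta_2}.$$

Put $y_j=\pi2^{j!}$. Then $y_j\lambda$ exceeds an odd multiple of $\pi$ by $\eta_j\sim\pi2^{-j\cdot j!}$. At $s=\eta_j^2+iy_j$,

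$$\zeta_1=-e^{-i\eta_j}+O(\eta_j^2),\qquad \zeta_2=-e^{i\eta_j}+O(\eta_j^2),$$

so $|F|\ge c/\eta_j$. At these points the Laplace transform $F/s$ of the error has modulus at least $(\operatorname{Re}s)^{-1/2+o(1)}$. A bound $e(t)=O(t^{-\beta})$ with $1/2<\beta<1$ would make it $O((\operatorname{Re}s)^{\beta-1})$. So no such bound holds.

## 7. Conclusions

For constant delays and level-one tearing, the sign of $\mu$ decides whether the impedances can be chosen so that DTM converges for all delays. The subgraphs need not be definite. For SNND subgraphs and any wiring, DTM converges for almost all delays, and (5.2) decides whether it converges for all. Under (5.2), wiring each cross point as a tree gives exponential convergence, which cycles destroy for generic delays.

Two questions remain. For indefinite subgraphs with multilevel tearing, we have only the sufficient condition of Theorem 5.3. When (5.2) fails, we have not described the exceptional null set of delays exactly.

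## Appendix. Proof of the convergence theorems

### A.1 Waves and generating functions

By (2.1), the entries of $\hat ARA^{-1}b-\hat b$ sum to zero on each component of the wiring. Hence this vector equals $B^T\omega^\star$ for some $\omega^\star$ with $\Pi\omega^\star=-\omega^\star$. The pair $(RA^{-1}b,\omega^\star)$ is a constant solution of (3.1)–(3.2). We subtract it, so that the local equation becomes $\hat Au=B^T\omega$.

Put $G=Z^{-1/2}B$. The incoming and outgoing waves are

$$a=Gu+Z^{1/2}\omega,\qquad w=Gu-Z^{1/2}\omega.$$

The local equation is equivalent to

$$u=Ua,\qquad w=Sa,\qquad\text{where}\quad U=K^{-1}G^T,\quad S=2GU-I=S^T.$$

To every $a\in\mathbb C^m$ we associate $u$, $w$ and $\omega$ in this way. Then

(A.1) $$|a|^2-|w|^2=4u^*\hat Au.$$

Put $T=\Pi S$. If the subgraphs are SNND, then $\|T\|\le1$. Equation (3.2) becomes

(A.2) $$a_p(t)=g_p\ \ (0\le t<\tau_p),\qquad a_p(t)=(Ta(t-\tau_p))_p\ \ (t\ge\tau_p).$$

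Here $g$ is an affine function of the initial guess, and it takes every value in $\mathbb R^m$.

For $\zeta\in\mathbb C^m$ and $D=\operatorname{diag}(\zeta)$, define

(A.3) $$Q(\zeta)=\det(I-DT),\qquad \mathbf a(\zeta)=(I-DT)^{-1}(I-D)g,\qquad F(\zeta)=U\mathbf a(\zeta).$$

Expand $\mathbf a=\sum a_\nu\zeta^\nu$ and $F=\sum c_\nu\zeta^\nu$, over $\nu\in\mathbb Z_{\ge0}^m$. Comparing coefficients in $\mathbf a=(I-D)g+DT\mathbf a$ shows that $\sum_{\nu\cdot\tau\le t}a_\nu$ solves (A.2). Thus

(A.4) $$e(t)=\sum_{\nu\cdot\tau\le t}c_\nu.$$

Write $e^{-s\tau}=(e^{-s\tau_p})_p$ and $f(s)=F(e^{-s\tau})$. The function $f$ is meromorphic in $\mathbb C$, and $f(s)/s$ is the Laplace transform of $e$ for large $\operatorname{Re}s$. If $e(t)=O(e^{\beta t})$, then $f$ has no pole in $\operatorname{Re}s>\beta$. If $e(t)\to0$, then the transform is $o(1/\operatorname{Re}s)$ as $\operatorname{Re}s\downarrow0$, so $f$ has no pole on the imaginary axis.

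**Lemma A.1**: If $Ta=a$, then $Ua=0$. If the subgraphs are SNND, then $f$ is holomorphic at $0$ and $f(0)=0$.

**Proof:** Add and subtract the equations $a_p=w_{\bar p}$ and $a_{\bar p}=w_p$. This gives $u_{c(p)}=u_{c(\bar p)}$ and $\omega_p=-\omega_{\bar p}$. Hence $u=Rx$ and $Ax=R^TB^T\omega=0$, so $u=0$.

In the SNND case,

(A.5) $$\|(I-DT)^{-1}\|\le(1-\|\zeta\|_\infty)^{-1}\qquad(\|\zeta\|_\infty<1).$$

Therefore $\mathbf a(e^{-s\tau})$ is bounded as $s\downarrow0$. Being meromorphic, it is holomorphic at $0$, and its value there is fixed by $T$. ∎

**Lemma A.2**: Let $\hat A$ be SNND. The matrix $A$ need not be definite here.

(i) If $a=DTa$ with $\|\zeta\|_\infty\le1$, then $Ua\in\mathcal K\cap\ker\hat A$.

(ii) Every element of $\mathcal K\cap\ker\hat A$ arises in this way, with $\zeta\in\mathbb T^m$.

(iii) If in (i) we have $Ua=0$ and the wiring is a forest, then $a=0$.

**Proof:** In (i), $|a_p|\le|w_{\bar p}|$ for all $p$, whereas $|w|\le|a|$ by (A.1). So equality holds throughout. Hence $\hat Au=0$ and $B^T\omega=0$, and (4.1) holds.

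For (ii), a pair $(u,\omega)$ as in (4.1) with $\hat Au=0$ satisfies the local equation. Its waves satisfy $|a_p|=|w_{\bar p}|$, so we can choose unimodular $\zeta_p$ with $a_p=\zeta_pw_{\bar p}$.

In (iii), (4.1) says that $B^T\omega=0$ and $|\omega_p|=|\omega_{\bar p}|$. The current vanishes at a leaf, and hence at both ends of its DTLP. Remove this DTLP and continue by induction. ∎

The next lemma is the easy half of the Hale–Silkowski criterion [10].

**Lemma A.3**: If $Q$ has no zero with $\|\zeta\|_\infty\le r$, where $r>1$, then $|e(t)|\le Cr^{-t/\tau_{\max}}$, with $C$ independent of $\tau$.

**Proof:** The function $F$ is holomorphic near this closed polydisc, so $\sum|c_\nu|r^{\|\nu\|_1}<\infty$. Also $\sum c_\nu=F(1,\dots,1)=0$. Thus $e(t)=-\sum_{\nu\cdot\tau>t}c_\nu$, and every index in this sum has $\|\nu\|_1>t/\tau_{\max}$. ∎

**Lemma A.4**: Let $D_0=\operatorname{diag}(e^{-s_0\tau})$, and suppose that $E=\ker(I-D_0T)\ne\{0\}$. In each of the following cases, $f$ has a pole at $s_0$ for all $g$ outside a proper subspace of $\mathbb R^m$:

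(i) $\operatorname{Re}s_0\ne0$;

(ii) $\operatorname{Re}s_0=0$ and the tearing is level-one;

(iii) $\operatorname{Re}s_0=0$, the subgraphs are SNND, and $U$ does not vanish on $E$.

**Proof:** (i) Since $I-D_0$ is invertible, $(I-DT)^{-1}(I-D)$ has a pole at $s_0$. Its leading Laurent coefficient has range in $E$, so it suffices to show that $U$ is injective on $E$. If $a\in E$ and $Ua=0$, then $w=-a$ and $|a|=|D_0\Pi a|$. The entries of $D_0$ are either all inside or all outside the unit circle, so $a=0$.

(ii) Here $U$ is invertible, and by Lemma A.1 so is $I-T$. Choose $l\ne0$ with $l^*D_0T=l^*$. Then $l^*(I-D_0)\ne0$, since otherwise $l^*T=l^*$. If $l^*(I-D_0)g\ne0$, the identity $(I-DT)\mathbf a=(I-D)g$ shows that $\mathbf a$ is unbounded near $s_0$.

(iii) A contraction and its adjoint have the same fixed vectors. Put $\Lambda=\operatorname{diag}(\tau)$. Choose a nonzero $l\in E$ with $l^*\Lambda a=0$ for all $a\in E\cap\ker U$. Then $Ul\ne0$. Again $l^*(I-D_0)\ne0$, since otherwise $Tl=l$, contrary to Lemma A.1.

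Let $s=s_0+\sigma$ with $\sigma\downarrow0$. By (A.5) and meromorphy, $\sigma\mathbf a$ tends to some $a^1\in E$. We have

$$l^*(I-D)g=l^*(I-DT)\mathbf a=l^*(I-e^{-\sigma\Lambda})D_0T\mathbf a\ \longrightarrow\ l^*\Lambda a^1.$$

If $l^*(I-D_0)g\ne0$, it follows that $Ua^1\ne0$. So $f$ has a pole. ∎

We shall use the following observation. For each $\zeta\in\mathbb T^m$, the set

(A.6) $$\{\tau:\ e^{-iy\tau}=\zeta\text{ for some }y>0\}$$

is dense, because for fixed $y$ it contains a grid of mesh $2\pi/y$.

**Lemma A.5**: Let the delays be rationally independent, and suppose that $Q(\theta e^{-\sigma_0\tau})=0$ for some $\theta\in\mathbb T^m$ and real $\sigma_0$. Then $Q(e^{-s\tau})$ has zeros $s_k$ with $\operatorname{Re}s_k\to\sigma_0$ and $\operatorname{Im}s_k\to\infty$.

**Proof:** By Kronecker's theorem, $e^{-iy_k\tau}\to\theta$ for some $y_k\to\infty$. Hence $Q(e^{-(s+iy_k)\tau})\to Q(\theta e^{-s\tau})$ locally uniformly. The limit vanishes at $\sigma_0$ and tends to 1 as $s\to+\infty$. Apply Hurwitz's theorem. ∎

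### A.2 Level-one tearing

Here $K=Z^{-1/2}(I+M)Z^{-1/2}$ and $S=(I-M)(I+M)^{-1}$.

**Proof of Theorem 5.1(a):** Write $L=L_Z$, and note that $\mu_Z\le L$. If $L^2\le\mu_Z/4$, then $L\le1/4$. So $I+M$ is SPD under either hypothesis. The last assertion of (a) holds because $L_Z$ and $\mu_Z$ scale linearly with $Z$.

By Lemma A.3, it is enough to exclude a nonzero solution of $a=DTa$ with $\|\zeta\|_\infty\le1+\rho$. Suppose that one exists. Put $v=Z^{-1/2}u$, normalize $|v|=1$, and let $q=v^*Mv$. Then

$$a=v+Mv,\qquad w=v-Mv,\qquad |a_p|\le(1+\rho)|w_{\bar p}|.$$

Since $\rho\le1/24$, (A.1) gives

(A.7) $$4q\le3\rho|w|^2.$$

Moreover,

$$|v_p|-|v_{\bar p}|\le|(Mv)_p|+|(Mv)_{\bar p}|+\rho|w_{\bar p}|.$$

Define $v'\in\mathcal K$ by keeping the arguments of $v$ and averaging the moduli of each pair of twins. With $d=|v-v'|$, we obtain

(A.8) $$|v'|^2=1-d^2,\qquad d\le|Mv|+\rho|w|.$$

Suppose first that $L^2\le\mu_Z/4$. As $|w|\le1+L$, (A.7) and (A.8) give $q\le\mu_Z/8$ and $d\le7L/6\le7/24$. Therefore

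$$0.9\,\mu_Z<\mu_Z(1-d^2)\le v'^*Mv'\le q+2Ld\le\Big(\frac18+\frac7{12}\Big)\mu_Z,$$

which is impossible.

Suppose next that $M$ is SNND. Then $|Mv|^2\le Lq$ and $|w|^2\le1+Lq$. Since $\rho L\le1/6$, (A.7) gives $q\le\rho$, and so $|w|^2\le7/6$. Also

$$\sqrt{\mu_Z}\,(1-d)\le|M^{1/2}v'|\le\sqrt q+\sqrt L\,d.$$

Using $\mu_Z\le L$, (A.8) and $\rho\sqrt L\le\sqrt{\mu_Z}/24$, we get

$$\sqrt{\mu_Z}\le(1+2L)\sqrt\rho+2\rho\sqrt{7L/6}\le\Big(\frac2{\sqrt6}+\frac{\sqrt{7/6}}{12}\Big)\sqrt{\mu_Z}<0.91\sqrt{\mu_Z}.$$

This is again impossible. ∎

**Proof of Theorem 5.1(b) and (c):** For $\theta\in\mathbb T^m$, define $\zeta(\theta)$ by $\zeta_p=\theta_p\overline{\theta_{\bar p}}$. The matrix $H=\operatorname{diag}(\zeta(\theta))\Pi=\Theta\Pi\Theta^*$ is Hermitian. We have $(I+H)/2=WW^*$, where $W=\Theta R/\sqrt2$ satisfies $W^*W=I$. Hence

$$(I-HS)(I+M)=2(I-WW^*+WW^*M).$$

The right side has determinant $2^m\det(W^*MW)$. Since twins have equal impedances,

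(A.9) $$Q(\zeta(\theta))=c\,\det A(\theta),$$

with a real constant $c\ne0$ independent of $\theta$.

Let $\mu\le0$. The torus is connected and $A(1,\dots,1)=A$ is SPD, so some $A(\theta)$ is singular. Thus $Q$ has a zero on $\mathbb T^m$. Now (A.6) and Lemma A.4(ii) prove (b).

Let $\mu<0$, and choose $\theta$ such that $A(\theta)$ has a negative eigenvalue. Let $\theta^k$ agree with $\theta$ in the first $k$ coordinates and equal 1 in the others. Each $\det A(\theta^k)$ is a trigonometric polynomial in $\theta$ that is not identically zero. After a small perturbation of $\theta$, all these determinants are nonzero.

Take the first $k$ for which $A(\theta^k)$ is not positive definite. This matrix differs from $A(\theta^{k-1})$ in only one row and the corresponding column. It therefore has a positive definite principal submatrix of order $n-1$, and its determinant is negative.

By (A.9), $Q$ has opposite signs at $\zeta(\theta^k)$ and at $(1,\dots,1)$. Let $\zeta^0$ be the one of these points where $Q<0$. For real $x$, the number $Q(x\zeta^0)=\det(I-xHS)$ is real, because $H$ and $S$ are Hermitian. It equals 1 at $x=0$. So $Q$ has a zero in the open unit polydisc.

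Let $\sigma_0>0$ be the largest $\sigma$ for which $Q$ has a zero in the polydisc $\{|\zeta_p|\le e^{-\sigma\tau_p}\}$. Then $Q$ has a zero on the distinguished boundary of the polydisc for $\sigma_0$. Otherwise the maximum principle would bound $1/Q$ uniformly on the polydiscs with $\sigma\downarrow\sigma_0$, contradicting the choice of $\sigma_0$. Lemmas A.5 and A.4(i) now give a pole of $f$ with positive real part, for almost every $g$. This proves (c). ∎

### A.3 A final-value theorem

When the wiring has cycles, poles of $f$ can approach the imaginary axis, and the classical final-value theorem does not establish that a limit exists. The next lemma replaces it. We use a smoothed Perron formula [16], and we bound variation by counting zeros, as in [17].

Fix a smooth function $\chi$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Put $\psi(s)=-\int\chi'(v)e^{sv}dv$. The functions $\psi$ and $\psi'$ are entire and decay faster than any power in vertical strips.

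Suppose that $F=\sum c_\nu\zeta^\nu$ is holomorphic in the open unit polydisc. For $\varepsilon,\sigma>0$, Laplace inversion gives

$$\sum_\nu c_\nu\,\chi\Big(\frac{\nu\cdot\tau-t}{\varepsilon}\Big)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\frac{f(s)\psi(\varepsilon s)}{s}\,e^{st}\,ds.$$

If $0<\sigma t\le2$, integration by parts yields, with $s=\sigma+iy$,

(A.10) $$\Big|\sum_\nu c_\nu\,\chi\Big(\frac{\nu\cdot\tau-t}{\varepsilon}\Big)\Big|\le\frac Ct\int_{\mathbb R}\Big|\frac d{ds}\frac{f(s)\psi(\varepsilon s)}s\Big|\,dy.$$

**Lemma A.6**: Let $F=P/Q$, where $P$ and $Q$ are polynomials and $Q$ has no zero in the open unit polydisc. Suppose that

$$|F(\zeta)|\le C(1-\|\zeta\|_\infty)^{-\gamma}$$

there, with $0\le\gamma<1$. Let $\tau\in(0,\infty)^m$, and suppose that $F(e^{-s\tau})$ is holomorphic at $s=0$ and vanishes there. Then

$$\sum_{\nu\cdot\tau\le t}c_\nu=O(t^{\gamma-1}\log t).$$

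**Proof:** Take $t$ large and $\sigma=1/t$. For $\theta\in\mathbb T^m$, put $\Phi_\theta(y)=F(\theta e^{-(\sigma+iy)\tau})$. Then $|\Phi_\theta|\le Ct^\gamma$. We claim that

(A.11) $$\int_I|\Phi_\theta'(y)|\,dy\le Ct^\gamma$$

for all unit intervals $I$, uniformly in $\theta$.

For real $x$, the equation $\operatorname{Re}\Phi_\theta=x$ is equivalent to $\operatorname{Re}(P\bar Q)-x|Q|^2=0$. As a function of $y$, the left side belongs to a finite-dimensional, translation-invariant space of exponential polynomials, which does not depend on $\theta$, $\sigma$ or $x$.

The nonzero elements of this space have a uniformly bounded number of zeros in a unit interval. Otherwise, after translation and normalization, a sequence with more and more zeros in $[0,1]$ would converge to a nonzero entire function, contradicting Hurwitz's theorem. Thus $\operatorname{Re}\Phi_\theta$ is constant or takes each value a bounded number of times on $I$. Its variation is then at most a constant times its supremum. The same argument applies to the imaginary part, which proves (A.11).

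Choose $\varphi\in C_c^\infty(\mathbb R)$ equal to $1-\chi$ on $(-\infty,0]$. Then

(A.12) $$\sum_{\nu\cdot\tau\le t}c_\nu=\sum_\nu c_\nu\chi(\nu\cdot\tau-t)+\sum_{\nu\cdot\tau\le t}c_\nu\varphi(\nu\cdot\tau-t).$$

Apply (A.10) with $\varepsilon=1$ to the first sum on the right. Near $y=0$ the integrand is bounded, since $f(s)/s$ is holomorphic at 0. Elsewhere we use (A.11) and the decay of $\psi$. So this sum is $O(t^{\gamma-1})$.

For the second sum, put $\tilde\varphi(s)=\int\varphi(v)e^{sv}dv$ and consider the polynomial

$$P_t(\theta)=\sum_\nu c_\nu\varphi(\nu\cdot\tau-t)\theta^\nu=\frac1{2\pi}\int\Phi_\theta(y)\,\tilde\varphi(\sigma+iy)\,e^{(\sigma+iy)t}\,dy.$$

Integration by parts and (A.11) give $\sup_{\mathbb T^m}|P_t|=O(t^{\gamma-1})$. The exponents of $P_t$ lie in a box $\{0,\dots,k\}^m$ with $k=O(t)$.

On this box, consider the linear inequalities in $(q,r)\in\mathbb R^{m+1}$

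$$\nu\cdot q-r\le0\quad\text{if }\nu\cdot\tau\le t,\qquad \nu\cdot q-r\ge1\quad\text{if }\nu\cdot\tau>t.$$

A large multiple of $(\tau,t)$ satisfies them. Applying Cramer's rule on a minimal face of this polyhedron and clearing the denominator, we obtain an integer solution with entries $O(k^{m+1})$.

The function $x\mapsto P_t(e^{ixq})$ is then a trigonometric polynomial in one variable, of degree $t^{O(1)}$. The second sum in (A.12) is the sum of its Fourier coefficients with index at most $r$. A Dirichlet kernel of length $t^{O(1)}$ has $L^1$ norm $O(\log t)$. Hence this sum is $O(t^{\gamma-1}\log t)$. ∎

### A.4 Convergence for every delay vector

**Proof of Theorem 5.2(b):** If (5.2) fails, Lemma A.2(ii), (A.6) and Lemma A.4(iii) give a dense set of delays at which DTM does not converge.

Assume (5.2). We use the Łojasiewicz inequality [18, Corollary 2.6.7]: if $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $h_2$ vanishes wherever $h_1$ does, then $|h_2|\le C|h_1|^\eta$ for some $\eta\in(0,1]$.

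By Lemma A.2(i), this applies to $h_1=|(I-DT)a|$ and $h_2=|Ua|$ on the set $\{\|\zeta\|_\infty\le1,\ |a|=1\}$. By homogeneity,

$$|Ua|\le C\,|(I-DT)a|^\eta\,|a|^{1-\eta}.$$

Taking $a=\mathbf a(\zeta)$ and using (A.5), we get $|F|\le C(1-\|\zeta\|_\infty)^{\eta-1}$. Lemmas A.1 and A.6, applied to each component, give $e(t)=O(t^{-\eta}\log t)$. ∎

**Proof of Theorem 5.2(c):** For a forest, Lemma A.2 shows that $Q$ has no zero in the closed unit polydisc. It then has none in a slightly larger one, and Lemma A.3 applies.

Suppose that the wiring contains a cycle. A constant current around it, with $u=0$, gives a nonzero solution of $Ta=a$. So $Q(1,\dots,1)=0$. Lemma A.5 provides zeros $s_k\ne0$ of $Q(e^{-s\tau})$ with $\operatorname{Re}s_k\to0$. By (A.5), $\operatorname{Re}s_k\le0$.

Suppose that $s_k=iy$. By (5.2), a corresponding nonzero solution of $a=DTa$ has $u=0$. Hence $B^T\omega=0$ and $a_p=-\zeta_pa_{\bar p}$. Current must flow on at least two DTLPs, and each of them satisfies $\zeta_p\zeta_{\bar p}=1$. Their round-trip delays are then both integer multiples of $2\pi/y$, contrary to rational independence.

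Thus $\operatorname{Re}s_k<0$. By Lemma A.4(i), for almost every $g$ all the $s_k$ are poles of $f$. This excludes exponential decay. ∎

**Proof of Theorem 5.2(d):** Put $\mathbf w=S\mathbf a$. In the open unit polydisc, the identity $\mathbf a=(I-D)g+D\Pi\mathbf w$ gives $|\mathbf a|-|\mathbf w|\le2|g|$. By (A.1) and (A.5),

$$4\lambda_{\min}(\hat A)|F|^2\le|\mathbf a|^2-|\mathbf w|^2\le4|g||\mathbf a|\le\frac{8|g|^2}{1-\|\zeta\|_\infty}.$$

So Lemma A.6 applies with $\gamma=1/2$.

For the zero guess, let $a^\star=\Pi w^\star$ be the incoming wave of the constant solution. Then $g=-a^\star$. The vectors $\tilde a=a^\star+\mathbf a$ and $\tilde w=w^\star+\mathbf w$ satisfy $\tilde a=D\Pi\tilde w$. They are the waves of a solution of (3.1) with potential $\tilde u=RA^{-1}b+F$. Therefore

$$0\ge|\tilde a|^2-|\tilde w|^2=4\operatorname{Re}\,\tilde u^*(\hat A\tilde u-\hat b).$$

Hence $F$ is bounded, and Lemma A.6 applies with $\gamma=0$. ∎

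**Proof of Theorem 5.3:** After rescaling the currents, the homogeneous equations for $(\hat A,\varepsilon Z)$ become those for $(\varepsilon\hat A,Z)$. The matrix $\varepsilon\hat A+G^TG$ is SPD for small $\varepsilon$. The corresponding matrices $U_\varepsilon$ and $T_\varepsilon$ are continuous at $\varepsilon=0$.

Suppose that, along a sequence $\varepsilon\downarrow0$, there are unit vectors $a_\varepsilon=D_\varepsilon T_\varepsilon a_\varepsilon$ with $\|D_\varepsilon\|\le1$. By (A.1), their potentials satisfy $u_\varepsilon^*\hat Au_\varepsilon\le0$. Pass to a convergent subsequence.

Lemma A.2(i), applied with the zero matrix in place of $\hat A$, shows that the limiting potential $u$ lies in $\mathcal K$. As $u^*\hat Au\le0$, we have $u=0$. By Lemma A.2(iii), the limiting unit vector is zero, a contradiction. So for small $\varepsilon$ the polynomial $Q$ has no zero in the closed unit polydisc, and Lemma A.3 applies. ∎

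### A.5 Convergence for almost every delay vector

In this part the subgraphs are SNND. The next proof uses the reflection argument behind the distinction between toral and atoral polynomials [19].

**Lemma A.7**: There is $\theta\in\mathbb T^m$ such that $\Theta T$ has spectral radius less than 1.

**Proof:** We first show that no nonempty principal submatrix $T_J$ is orthogonal. Suppose otherwise. Let $p\in J$, and let $\mathbf 1_p$ be its coordinate vector. Since $\|T\|\le1$, the vector $T\mathbf 1_p$ has norm one and is supported in $J$.

By (A.1), $u=U\mathbf 1_p$ lies in $\ker\hat A$, so $G^TGu=G^T\mathbf 1_p$. The matrix $G^TG$ is positive diagonal. Thus $u$ is a positive multiple of the coordinate vector of $c(p)$, and column $c(p)$ of $\hat A$ is zero.

The vector $S\mathbf 1_p=2Gu-\mathbf 1_p$ is supported on the ports at $c(p)$. It is nonzero at each such port $q\ne p$, so $\bar q\in J$. In addition, row $p$ of $T_J$ is nonzero. Hence $S_{\bar pp'}\ne0$ for some $p'\in J$, and so $c(\bar p)=c(p')$.

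It follows that $c(J)$ contains every neighbor of each of its elements in the wiring. It therefore contains all copies of some vertex. The corresponding diagonal entry of $A$ is zero, a contradiction.

The polynomial $Q$ has degree at most one in each variable. So its irreducible factors, normalized to equal 1 at the origin, involve disjoint sets of variables. Let $Q_J$ be such a factor, with set of variables $J$. Setting the other variables to zero shows that $Q_J=\det(I-\operatorname{diag}(\zeta_J)T_J)$. Define

$$\tilde Q_J(\zeta)=\Big(\prod_{p\in J}\zeta_p\Big)\,Q_J(1/\zeta).$$

If $Q_J$ divided $\tilde Q_J$, the quotient would be constant, by degrees. Comparing the constant and top coefficients would give $(\det T_J)^2=1$. The contraction $T_J$ would then be orthogonal, which we have excluded.

So $Q_J$ and $\tilde Q_J$ are coprime. Since the coefficients are real, every zero of $Q_J$ on $\mathbb T^m$ is also a zero of $\tilde Q_J$. Hence the zeros of $Q$ on $\mathbb T^m$ lie in a complex algebraic set of dimension at most $m-2$. The scalar multiples of its points lie in a proper algebraic subset of $\mathbb C^m$, which cannot contain $\mathbb T^m$.

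We can therefore choose $\theta\in\mathbb T^m$ with $Q(\lambda\theta)\ne0$ whenever $|\lambda|=1$. The contraction $\Theta T$ then has no eigenvalue on the unit circle. ∎

**Proof of Theorem 5.2(a):** There are three steps.

*Step 1. Averaging over phases.* By Lemma A.7, there is $k$ such that

$$\Delta(\theta)=\det\big(I-((\Theta T)^k)^*(\Theta T)^k\big)$$

is not identically zero. This is a non-negative trigonometric polynomial. The eigenvalues of the matrix inside the determinant lie in $[0,1]$, so $\|(\Theta T)^k\|^2\le1-\Delta(\theta)$.

By Weierstrass preparation, a small negative power of a nonzero analytic function is locally integrable. Fix $\delta\in(0,1/2)$ with $\Delta^{-2\delta}\in L^1(\mathbb T^m)$.

Haar measure is invariant under $\theta\mapsto\lambda\theta$ for $|\lambda|=1$. Apply Parseval's identity in $\lambda$, using the Frobenius norm. For $0<\sigma\le1$, this gives

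(A.13) $$\int_{\mathbb T^m}\|(I-e^{-\sigma}\Theta T)^{-1}\|^2d\theta\le C\int_{\mathbb T^m}\sum_{j\ge0}e^{-2\sigma j}(1-\Delta)^{\lfloor j/k\rfloor}d\theta\le C\int_{\mathbb T^m}\frac{d\theta}{\sigma+\Delta}\le C\sigma^{2\delta-1}.$$

*Step 2. Averaging over delays.* Fix an integer $\ell\ge2$, and let $\tau\in[1/\ell,\ell]^m$. Constants may now depend on $\ell$. For $s=\sigma+iy$, put

$$\mathcal N(s)=\|(I-\operatorname{diag}(e^{-s\tau})T)^{-1}\|,\qquad \theta=e^{-iy\tau}.$$

We have $\|\operatorname{diag}(e^{-s\tau})-e^{-\sigma}\Theta\|\le C\sigma$ and $\mathcal N(s)\le C/\sigma$. The resolvent identity therefore gives

$$\mathcal N(s)\le C\,\|(I-e^{-\sigma}\Theta T)^{-1}\|.$$

For $|y|\ge1/\ell$, the map $\tau\mapsto\theta$ sends Lebesgue measure on the box to a measure whose density is bounded uniformly in $y$.

Put $\sigma_j=2^{-j}$ and $\varepsilon_j=2^{-(m+2)j}$, and define

$$X_j(\tau)=\sigma_j\int_{|y|\ge1/\ell}\frac{\mathcal N(\sigma_j+iy)^2}{|y|\,(1+\varepsilon_j|y|)}\,dy.$$

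By (A.13), the integral of $X_j$ over the box is at most $Cj2^{-2\delta j}$. So $\sum_j2^{\delta j}X_j$ is finite almost everywhere. In particular,

(A.14) $$X_j(\tau)=O(2^{-\delta j})$$

for almost every $\tau$, simultaneously for every $\ell$ whose box contains $\tau$.

By the Borel–Cantelli lemma, almost every $\tau$ also satisfies

(A.15) $$|q\cdot\tau|\ge c(\tau)\,|q|^{-m-1}\qquad\text{for all nonzero }q\in\mathbb Z^m.$$

Neither exceptional set depends on $g$.

*Step 3. Pointwise convergence.* Fix $\tau$ satisfying (A.14) and (A.15), and fix $g$. By Lemma A.1, we can take $\ell$ so large that $\tau\in[1/\ell,\ell]^m$ and $f(s)/s$ is holomorphic near the disc $|s|\le2/\ell$.

Let $t\in[2^j,2^{j+1}]$ be one of the numbers $\nu\cdot\tau$. By (A.15), for large $j$ no such number lies in $(t-\varepsilon_j,t)$. Hence the left limit of the error is exactly

$$e(t-)=\sum_\nu c_\nu\,\chi\Big(\frac{\nu\cdot\tau-t}{\varepsilon_j}\Big).$$

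Apply (A.10) with $\sigma=\sigma_j$ and $\varepsilon=\varepsilon_j$. The integrand is bounded on $|y|\le1/\ell$. Elsewhere, (A.3) and $\mathcal N\ge1/2$ give $|f|+|f'|\le C\mathcal N^2$, while

$$|\psi(\varepsilon_js)|+|\psi'(\varepsilon_js)|\le C(1+\varepsilon_j|y|)^{-1}.$$

Consequently,

$$|e(t-)|\le C\big(t^{-1}+X_j(\tau)\big)=O(t^{-\delta}).$$

By (A.4), the error at any time equals its left limit at the next number of the form $\nu\cdot\tau$. Therefore $e(t)=O(t^{-\delta})$ as $t\to\infty$ through all real values. ∎
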